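# Finite models for Lévy information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The familiar Lévy information processes are assembled from finitely many Lévy processes by addition and subordination, with the message entering only through gains and clock rates. We define finite models of this kind, with settings ranging over a semialgebraic set, and prove lower bounds that hold whatever processes are used as sources. We give finite models for the Meixner and CGMY noise types, answering a question of Brody, Hughston and Yang. The Meixner case is exceptional: no other generalised z-process has a finite model. Generalised inverse Gaussian noise with parameter $\delta>0$ has a finite model if and only if its index is one of $-\frac12,\frac12,\frac32,\dots$. The same criterion holds for generalised hyperbolic noise, except that the index $-\frac32$ is left undecided. For noise with bounded jumps, a finite model that carries all messages needs at least as many sources as there are jump sizes.

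## I. Introduction

A message $X$ can often be impressed on a source of noise by the turn of a dial. One can add a drift to a Brownian motion, speed up a Poisson process, or amplify a gamma process:
$$\xi_t=Xt+B_t,\qquad \xi_t=N(e^Xt),\qquad \xi_t=\frac{\gamma_t}{1-X}.$$
Brody, Hughston & Yang (2013) showed that these are instances of one scheme. Given a Lévy exponent $\psi$, called the noise type, a *Lévy information process* with message $X$ is a process that is conditionally Lévy given $X$, with exponent $\psi(\alpha+X)-\psi(X)$.

The definition does not say how to build such a process from ingredients that are independent of the message. Those authors found constructions for seven noise types, using scaling, addition and time change. They expressed generalised hyperbolic information in terms of a clock whose law still depends on the message, and they asked whether explicit models exist for Meixner and CGMY noise.

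Several related results are known. Exponential families that are preserved by scaling have power variance functions (Bar-Lev & Enis 1986, Jørgensen 1997), and this accounts for constructions that use a single scalar source. Madan & Yor (2008) represent the Meixner and CGMY processes as time-changed Brownian motions, but their clocks change in law under an Esscher transformation. Peña & Jauch (2024) give a rejection-free sampler for the generalised inverse Gaussian distribution of half-integer index, which produces a single variate rather than a process. We know of no earlier result that limits what can be built from arbitrarily many sources of arbitrary type.

Our aim is to find such limits. Some restriction on the operations is needed, since any information process is in law a measurable function of its message and an independent uniform variable. We allow finitely many arbitrary vector-valued Lévy sources, combined by addition and subordination. The message may select the gains and rates in any manner from a semialgebraic set of settings on which all clocks run forwards. We call this a *finite model*.

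The main conclusions are as follows.

- Meixner and CGMY noise have finite models. Meixner information is the sum of pure Meixner noise and $\tan X$ times a gamma process that is coupled to the noise.
- Among the generalised z-processes, only the Meixner process has a finite model.
- For $\delta>0$, generalised inverse Gaussian noise of index $\lambda$ has a finite model exactly when $\lambda+\frac12$ is a nonnegative integer. The same holds for generalised hyperbolic noise with $\lambda\neq-\frac32$. In particular, hyperbolic noise has no finite model.
- Noise with bounded jumps has a finite model exactly when it has finitely many jump sizes.

The first step is to show that a finite model forces $\psi$ to satisfy an algebraic differential equation. Arguments of this kind go back to the work of Hilbert and Ostrowski on superpositions (Ostrowski 1920) and to Shannon's (1941) study of the differential analyser. That step does not suffice, since the logistic and hyperbolic exponents do satisfy such equations. We therefore show that a finite model must also generate the *neighbouring solutions* of the equation, which need not be Lévy exponents. Two further obstructions come from compactness arguments.

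In Section II we define finite models and show in Proposition 1 that their cumulants are polynomials in the settings. In Section III we prove the four lower bounds, Propositions 2–5. In Section IV we give the constructions and classifications, Propositions 6–10.

## II. Finite models

We call a real Lévy process $U$ *regular* if its exponent $\ln\mathbb E[e^{\alpha U(1)}]$ is finite for all real $\alpha$ near zero. Throughout, $\psi$ is the exponent of a regular, non-deterministic process, called the fiducial process, and $J$ is the interior of the real interval on which $\psi$ is finite. For $x\in J$ we write
$$\psi_x(\alpha)=\psi(\alpha+x)-\psi(x).$$
The cumulants of $\psi_x$ are $\psi^{(n)}(x)$, $n\ge1$. Its Lévy measure is $\nu_x(dz)=e^{xz}\nu(dz)$, where $\nu$ is the fiducial Lévy measure.

We use the following standard facts (Sato 1999, Theorems 24.3, 24.11, 25.17 and 30.1). If a Lévy process $T$ is not deterministic, then $T(s)$ has unbounded support for every $s>0$. If $T$ is not a subordinator, then $\mathbb P(T(s)<0)>0$ for every $s>0$. If $S$ is an independent subordinator with drift $b$ and Lévy measure $\nu_S$, then $T(S(t))$ is a Lévy process whose Lévy measure on $\mathbb R\setminus\{0\}$ is
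$$b\,\nu_T(dz)+\int_0^\infty\mathbb P(T(s)\in dz)\,\nu_S(ds).\tag{1}$$

The Laplace transform of a positive measure is singular at each finite endpoint of its interval of convergence (Widder 1941, Chapter II, Theorem 5b). This gives the following *continuation principle*. If the exponent of a regular process continues analytically along an open real interval $I\ni0$, then the continuation is the exponent on $I$. It is therefore convex on $I$ and holomorphic in the strip $\operatorname{Re}\alpha\in I$.

A subset of $\mathbb R^N$ is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial equations and inequalities. By the Tarski–Seidenberg theorem, a polynomial image of such a set is semialgebraic. The dimension of the image is at most that of the set, and a semialgebraic subset of $\mathbb R^n$ of dimension less than $n$ lies in the zero set of a nonzero polynomial (Bochnak *et al*. 1998, §§2.2, 2.8).

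**Definition 1.** A *circuit* is an expression obtained by finitely many applications of the following rules.

1. If $L$ is a Lévy process in some $\mathbb R^d$, called a *source*, then $g\cdot L(ct)$ is a circuit, with *gain* $g\in\mathbb R^d$ and *rate* $c$.
2. The sum of two circuits is a circuit.
3. If $T$ and $S$ are circuits, so is $T(S(t))$. We call $S$ a *clock*.

The sources are independent, have fixed laws, and occur once each. A *setting* is the vector $v$ of all gains and rates. A *finite model* is a circuit together with a semialgebraic set $V$ of settings at which all rates are nonnegative and all clocks are nondecreasing. Its *number of controls* is $\dim V$.

At each $v\in V$ the output $U_v$ is a Lévy process. The model *carries* the message $x\in J$ if some $U_v$ has exponent $\psi_x$. We say that $\psi$ *has a finite model* if one model carries every $x\in J$.

The condition on $V$ is mild. If the clocks are built from subordinators, for example, one can take all settings for which the rates, and the gains inside clocks, are nonnegative. No moment conditions are imposed on the sources, and no regularity is required of the map from messages to settings. In our constructions this map $x\mapsto v(x)$ is continuous, so $U_{v(X)}$ is a Lévy information process for any $J$-valued $X$ independent of the sources.

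The formulae of Brody *et al*. (2013) give finite models for Brownian, Poisson, gamma, variance gamma, negative binomial, inverse Gaussian and normal inverse Gaussian noise. The existence of a finite model is unaffected by rescaling the noise, adding a drift, or shifting the origin of the message.

We call a subset of $J$ *sparse* if it has no limit point in $J$. A model that carries only a sparse set cannot transmit a message with a continuous distribution, however concentrated that distribution may be.

**Proposition 1.** *For every finite model there are a real algebraic set $Z$ and polynomials $P_1,P_2,\dots$ with the following property. For $v\in V$, the output $U_v$ is regular if and only if $v\in Z$, and in that case the $n$th cumulant of $U_v(1)$ is $P_n(v)$.*

**Proof.** We use induction on the circuit. For a source $L$, the gains $g$ for which $g\cdot L$ is regular form a linear subspace $E$, by the Cauchy–Schwarz inequality. On $E$ the $n$th cumulant of $g\cdot L(1)$ is given by a polynomial $Q_n(g)$. We take $Z=\{c=0\}\cup\{g\in E\}$ and $P_n=cQ_n(g)$.

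A sum of independent processes is regular if and only if both terms are regular, and their cumulants add.

For a subordination, put $M(\alpha)=\mathbb E[e^{\alpha T(1)}]\in(0,\infty]$, so that
$$\mathbb E[e^{\alpha T(S(1))}]=\mathbb E[M(\alpha)^{S(1)}].$$
Suppose that the output is regular and that neither $T$ nor $S$ vanishes identically. Then $M$ is finite near zero. Since $M(\alpha)+M(-\alpha)>2$ for $\alpha\ne0$, the variable $S(1)\ge0$ has a positive exponential moment. Hence the output is regular if and only if $T\equiv0$, or $S\equiv0$, or both $T$ and $S$ are regular.

Each of these conditions is algebraic. For instance, $T\equiv0$ means that $T$ is regular and its first two cumulants vanish. We define the $P_n$ by composing the formal cumulant series of $S$ and $T$. This is correct when both are regular, and it gives zero when either vanishes. ∎

## III. Limitations of finite models

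The first lower bound concerns the number of controls.

**Proposition 2.** *If a finite model with $k$ controls carries a set of messages that is not sparse, then any $k+1$ of the functions $\psi',\psi'',\dots$ are algebraically dependent over $\mathbb R$.*

**Proof.** The image of $V\cap Z$ under $(P_{n_0},\dots,P_{n_k})$ has dimension at most $k$, so some nonzero polynomial $Q$ vanishes on it. The analytic function $Q(\psi^{(n_0)},\dots,\psi^{(n_k)})$ vanishes at every message carried, and hence throughout $J$. ∎

The bound is attained for every $k$. Let $\psi(\alpha)=\sum_{j=1}^k(e^{z_j\alpha}-1)$, with the $z_j$ linearly independent over $\mathbb Q$. The functions $e^{z_jx}$ are algebraically independent, and hence so are $\psi',\dots,\psi^{(k)}$. The Poisson model $\sum_jz_jN^j(e^{z_jX}t)$ has $k$ controls.

We next show that a finite model cannot single out one solution of the differential equation for $\psi$. Suppose that $f=(f_1,\dots,f_r)$ consists of real meromorphic functions on $J$, algebraically independent over $\mathbb R$, and that
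$$f_i'=F_i(f),\qquad\psi'=H(f),\tag{2}$$
where $F_1,\dots,F_r,H$ are real rational functions with common denominator $q$. For $y\in\mathbb R^r$ with $q(y)\ne0$, let $f^y$ be the local solution of $f'=F(f)$ with $f^y(0)=y$, and put
$$\Phi_y(\alpha)=\int_0^\alpha H(f^y(u))\,du.$$
In particular, $\Phi_{f(x)}=\psi_x$.

**Proposition 3.** *Assume (2), with $f$ as above, and suppose that a finite model carries a set of messages that is not sparse. Then there is an $x\in J$, with $f(x)$ finite and $q(f(x))\neq0$, such that for every $y$ in a neighbourhood of $f(x)$ in $\mathbb R^r$ the function $\Phi_y$ agrees near zero with the exponent of a regular Lévy process.*

**Proof.** Let $D=\sum_iF_i\,\partial/\partial y_i$. Then $\Phi_y^{(n)}(0)=R_n(y)$, where $R_n=D^{n-1}H\in\mathbb R[y,1/q]$. Consider the set
$$\{(y,v):\ q(y)\ne0,\ v\in V\cap Z,\ P_n(v)=R_n(y)\text{ for all }n\ge1\}.$$
Once powers of $q$ are cleared, the equations are polynomial. By Hilbert's basis theorem finitely many of them imply the rest, so the set is semialgebraic. Its projection $E$ on the $y$ coordinates is therefore semialgebraic too. By Proposition 1, $\Phi_y$ agrees near zero with the exponent of a regular output whenever $y\in E$.

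Let $Q$ be the product of $q$ and the nonzero polynomials in a finite description of $E$. Membership of $E$ is locally constant on $\{Q\ne0\}$. By algebraic independence, $Q(f)$ is a nonzero meromorphic function. Its zeros, together with the poles of $f$, form a sparse set. Choose a message $x$ that is carried and lies outside this set. Then $f(x)\in E$ and $Q(f(x))\ne0$, so $f(x)$ is an interior point of $E$. ∎

The remaining two bounds concern messages near the ends of $J$, and do not use the assumption that $V$ is semialgebraic.

**Proposition 4.** *Let $x^*$ be a finite endpoint of $J$, and suppose that the fiducial process $\xi$ satisfies $\mathbb E[|\xi_1|^pe^{x^*\xi_1}]<\infty$. Assume either that $p=2$, or that $p=1$ and $\xi$ is a subordinator. Then no finite model carries a sequence of messages tending to $x^*$.*

**Proof.** For a regular process $U$, write $\bar U(t)=U(t)-\mathbb E[U(t)]$ and $\sigma_2(U)=\operatorname{Var}U(1)$. Put $\sigma_1(U)=\int z\,\nu_U(dz)$ if $U$ is a subordinator plus a drift of either sign, and $\sigma_1(U)=\infty$ otherwise. By a *scaled output* of a circuit we mean a regular process of the form $aU_v(ct)$, with $a\in\mathbb R$, $c\ge0$ and $v\in V$.

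*Claim.* Let $p\in\{1,2\}$. If $U_k$ are scaled outputs of a fixed circuit and $\sigma_p(U_k)$ is bounded, then a subsequence of $\bar U_k$ converges in law to a regular Lévy process.

The claim implies the proposition. Indeed, if $x_k\to x^*$, then by dominated convergence the laws with exponents $\psi_{x_k}$ converge, together with their moments up to order $p$, to the Esscher transform at $x^*$. That law is not regular, because $x^*$ is an endpoint of $J$.

We prove the claim by induction on the circuit, for both values of $p$ together. We pass to subsequences without comment, and may assume that no $U_k$ is deterministic.

*Sources.* Let $U_k(t)=g_k\cdot L(c_kt)$. Project $L$ on the span of the $g_k$, subtract its mean, and discard the directions in which it then vanishes. All components of the resulting process are regular, and they have finite variation if $p=1$. Let $\phi$ be its exponent.

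We have $\sigma_p(U_k)=c_k\|g_k\|^p$ for a fixed norm. Write $g_k=r_ke_k$ with $\|e_k\|=1$. For imaginary $\alpha$, the exponent of $\bar U_k$ is
$$\sigma_p(U_k)\,r_k^{-p}\phi(r_k\alpha e_k).$$
We may assume that $\sigma_p(U_k)$ and $e_k$ converge, and that $r_k\to r\in[0,\infty]$. If $0<r<\infty$, the limit is a scaled projection of the source, and is regular. If $r=0$ or $r=\infty$, dominated convergence in the Lévy–Khintchine formula gives a possibly degenerate Gaussian limit for $p=2$, and a deterministic limit for $p=1$.

*Sums.* Both summands are regular and $\sigma_p$ is additive, so the induction hypothesis applies to each.

*Subordination.* Here $U_k=T_k(S_k)$, where $T_k$ and $S_k$ are regular by the proof of Proposition 1. Moving a constant factor from $S_k$ into the time scale of $T_k$, we arrange that $\mathbb E[S_k(1)]=1$. Both are scaled outputs of smaller circuits. If either is deterministic, then $U_k$ is itself a scaled output of a smaller circuit. We assume that neither is, and put $m_k=\mathbb E[T_k(1)]$.

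If $p=2$, then
$$\sigma_2(U_k)=\sigma_2(T_k)+\sigma_2(m_kS_k).$$
If $p=1$, then $S_k$ has jumps and $U_k$ has no negative jumps, so (1) shows that $T_k$ is a subordinator. In particular $m_k\ge\sigma_1(T_k)$. Writing $b_k$ for the drift of $S_k$, we obtain
$$\sigma_1(U_k)=b_k\sigma_1(T_k)+(1-b_k)m_k\ \ge\ \max\{\sigma_1(T_k),\,\sigma_1(m_kS_k)\}.$$
In both cases $\sigma_p(T_k)$ and $\sigma_p(m_kS_k)$ are bounded, and $\sigma_1(S_k)\le1$. By induction we may assume that $\bar T_k$, $m_k\bar S_k$ and $S_k$ all have regular limits.

If $m_k$ converges, then $T_k$ has a regular limit. Hence $U_k$, which has mean $m_k$ at time one, converges to the subordination of one regular process by another, and this is regular.

If $|m_k|\to\infty$, then $S_k(1)\to1$ in probability, since $m_k\bar S_k(1)$ is tight. We have
$$\bar U_k(1)=\bar T_k(S_k(1))+m_k\bar S_k(1),\qquad\mathbb E|\bar T_k(s)-\bar T_k(1)|^p\le2\sigma_p(T_k)\,|s-1|.$$
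By the independence of $T_k$ and $S_k$, the difference $\bar T_k(S_k(1))-\bar T_k(1)$ tends to zero in probability. Thus $\bar U_k$ converges to the sum of two independent regular processes. ∎

If the fiducial process has bounded jumps, then $J=\mathbb R$. By a *jump size* we mean a nonzero point of the support of $\nu$. With finitely many jump sizes there is an obvious finite model, consisting of a Brownian motion with drift and one Poisson process for each size. The number of sources with jumps in this model cannot be reduced.

**Proposition 5.** *Suppose that the fiducial process has bounded jumps. If a finite model in which $N$ of the sources have jumps carries an unbounded set of messages, then there are at most $N$ jump sizes.*

**Proof.** Let $\Pi_1,\dots,\Pi_N$ be the Lévy measures of those sources. We first show that any output with bounded jumps has a Lévy measure of the form
$$\sum_{i=1}^Nc_i\,\Pi_i\{u:g_i\cdot u\in dz\}\tag{3}$$
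for some $c_i\ge0$ and some vectors $g_i$. This is clear for sources, and it is preserved by sums. If $T(S)$ has bounded jumps, then (1) shows that $T$ or $S$ is deterministic. The output is then a rescaling of the other in space or time, and (3) follows by induction.

By reflection, assume that messages $x_k\to+\infty$ are carried. Suppose that there are $N+1$ jump sizes. Centre compact intervals $I_j$ on them, so short that the doubled intervals $I_j'$ are disjoint and avoid zero.

For each $k$ and $j$, some term of (3) supplies at least $1/N$ of $\nu_{x_k}(I_j)>0$. Along a subsequence, a single source does so for two fixed intervals $I_j$ and $I_l$, with $I_j$ to the left of $I_l$. Write its term as $c_k\Pi\{g_k\cdot u\in dz\}$.

The functions $u\mapsto g_k\cdot u$ are uniformly bounded on the support of $\Pi$ and lie in a finite-dimensional space. We may therefore assume that they converge uniformly there. Fix a large $k_0$ and put
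$$B=\{u:g_{k_0}\cdot u\in I_j\},\qquad B'=\{u:g_{k_0}\cdot u\in I_l'\}.$$
Then $0<\Pi(B)<\infty$ and $\Pi(B')<\infty$. For $k\ge k_0$, uniform convergence gives
$$\frac1N\,\nu_{x_k}(I_l)\le c_k\Pi(B'),\qquad c_k\Pi(B)\le\nu_{x_k}(I_j').$$
So $\nu_{x_k}(I_l)/\nu_{x_k}(I_j')$ is bounded. But this ratio tends to infinity, because $\nu_x(dz)=e^{xz}\nu(dz)$ and $I_l$ lies strictly to the right of $I_j'$. ∎

## IV. Examples of noise types with and without finite models

**Example 1: CGMY information.** The CGMY process (Carr *et al*. 2002) has no Gaussian part. Its Lévy density is $C|z|^{-1-Y}e^{-Mz}$ for $z>0$ and $C|z|^{-1-Y}e^{-G|z|}$ for $z<0$, where $C,G,M>0$ and $Y<2$. Here it suffices to apply the familiar scaling property of tempered stable laws to each half-line.

**Proposition 6.** *Let $L^+$ and $L^-$ be independent Lévy processes with mean zero, no Gaussian part, and Lévy density $Cz^{-1-Y}e^{-z}$ on $z>0$. Let $X$ be independent of them, with $-G<X<M$. Then*
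$$\xi_t=\psi'(X)\,t+\frac{L^+\big((M-X)^Yt\big)}{M-X}-\frac{L^-\big((G+X)^Yt\big)}{G+X}$$
*is a Lévy information process with message $X$ and CGMY noise.*

**Proof.** For $\rho>0$, the process $\rho^{-1}L^\pm(\rho^Yt)$ has Lévy density $Cz^{-1-Y}e^{-\rho z}$. Given $X$, the process $\xi$ therefore has Lévy measure $\nu_X$, mean $\psi'(X)t$, and no Gaussian part. ∎

For $0<Y<2$, the moment in Proposition 4 is finite for every $0<p<Y$. So the exponent $2$ in that proposition cannot be lowered. The one-sided version with $0<Y<1$ shows the same for the exponent $1$.

**Example 2: Meixner information.** Up to scale, drift and a shift of the message, the Meixner process (Schoutens & Teugels 1998) has exponent $\psi(\alpha)=-m\ln\cos\alpha$, where $m>0$ and $|\alpha|<\pi/2$. We need two symmetric Lévy processes $\Lambda$ and $W$, with exponents
$$m\ln\frac{\alpha}{\sin\alpha}=-m\sum_{k\ge1}\ln\Big(1-\frac{\alpha^2}{k^2\pi^2}\Big),\qquad 1-\alpha\cot\alpha=\sum_{k\ge1}\frac{2\alpha^2}{k^2\pi^2-\alpha^2}.$$
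Their Lévy densities are $m|z|^{-1}\sum_ke^{-k\pi|z|}$ and $\sum_kk\pi e^{-k\pi|z|}$. These are the two factors in the stochastic area formula of Lévy (1951), studied by Pitman & Yor (2003) and Jurek & Yor (2004). The identity behind the next result is a form of that formula.

**Proposition 7.** *Let $\gamma$ be a gamma process with exponent $-m\ln(1-\alpha)$. Let $\Lambda$, $W$, $\gamma$ and $X$ be independent, with $|X|<\pi/2$. Then*
$$\xi_t=(\tan X)\,\gamma_t+W(\gamma_t)+\Lambda_t$$
*is a Lévy information process with message $X$ and Meixner noise.*

**Proof.** Given $X=x$, the exponent for small real $\alpha$ is
$$m\ln\frac{\alpha}{\sin\alpha}-m\ln(\alpha\cot\alpha-\alpha\tan x)=-m\ln(\cos\alpha-\tan x\sin\alpha)=-m\ln\frac{\cos(\alpha+x)}{\cos x}.\qquad∎$$

This is a finite model with one control. The term $W(\gamma_t)+\Lambda_t$ is a copy of the fiducial process, and the message affects a single gain.

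**Example 3: Generalised z-information.** Up to scale and drift, the generalised z-processes (Grigelionis 2001) have exponents
$$\psi(\alpha)=m\ln\frac{\Gamma(\beta_1+\alpha)\Gamma(\beta_2-\alpha)}{\Gamma(\beta_1)\Gamma(\beta_2)},\qquad m,\beta_1,\beta_2>0.$$
Put $\beta=\beta_1+\beta_2$. By the reflection formula, $\beta=1$ is the Meixner case. The case $\beta=2$ includes the logistic process.

**Proposition 8.** *Generalised z-noise has a finite model if and only if $\beta=1$. If $\beta\ne1$, every finite model carries only a sparse set of messages.*

**Proof.** The case $\beta=1$ is Proposition 7. Let $\beta\ne1$, and suppose that a set which is not sparse is carried. Write $s=\beta_1+x\in(0,\beta)$ and $\varphi(s)=\psi'(x)/m$.

Suppose first that $\beta$ is not an integer. We follow Hölder's (1887) argument for the gamma function; see Hardouin & Singer (2008) for the general theory. The function $\varphi$ is meromorphic on $\mathbb C$, and
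$$\varphi(s+1)-\varphi(s)=r(s):=\frac1s+\frac1{\beta-1-s}.$$
By Proposition 2, some nonzero $P\in\mathbb C(s)[Y_0,\dots,Y_k]$ vanishes at $Y_j=\varphi^{(j)}(s)$. Fix a monomial order that refines total degree, and choose such a $P$ that is monic and has the least possible leading monomial.

The substitution $s\mapsto s+1$, $Y_j\mapsto Y_j+r^{(j)}(s)$ produces another monic relation with the same leading monomial. By minimality it fixes $P$. It commutes with each $\partial/\partial Y_j$, so by differentiating $P$ we obtain a fixed polynomial $\sum_ja_j(s)Y_j+g(s)$ in which the $a_j$ are not all zero. The $a_j$ are periodic rational functions, hence constants, and
$$\sum_ja_jr^{(j)}(s)=g(s)-g(s+1).$$
Let $n$ be the largest index with $a_n\ne0$. In the partial fraction expansion of each side, sum the coefficients of $(s-i)^{-n-1}$ over all integers $i$. The right side gives zero. The left side gives $(-1)^nn!\,a_n$, since $\beta-1$ is not an integer. This is a contradiction.

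Now suppose that $\beta\ge2$ is an integer. Then
$$\Gamma(s)\Gamma(\beta-s)=\frac{\pi}{\sin\pi s}\prod_{j=1}^{\beta-1}(j-s).$$
Hence (2) holds with the algebraically independent pair $f=(s,\cot\pi s)$. By Proposition 3 there is a non-integer $s\in(0,\beta)$ such that, for all small $c$ of either sign, the function
$$m\ln\left|\frac{\prod_{j=1}^{\beta-1}(j-s-\alpha)}{\sin\pi(s+\alpha+c)}\right|$$
is, up to a constant, a Lévy exponent near $\alpha=0$.

Choose $j\in\{1,\dots,\beta-1\}$ with $|s-j|<1$, and take a small $c\ne0$ with the sign of $s-j$. The nearby zero of the sine then lies beyond $\alpha=j-s$. So the function is analytic as $\alpha$ moves from $0$ towards $j-s$, and it tends to $-\infty$ there. A convex function cannot do this, which contradicts the continuation principle. ∎

In particular, the process $\Lambda$ serves as a source for Meixner information but has no finite model of its own.

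**Example 4: Generalised inverse Gaussian and generalised hyperbolic information.** Let $\lambda\in\mathbb R$ and $\delta,\kappa>0$. The generalised inverse Gaussian (GIG) law has density proportional to
$$y^{\lambda-1}\exp\big(-\tfrac12(\delta^2/y+\kappa^2y)\big),\qquad y>0.\tag{4}$$
It is infinitely divisible (Barndorff-Nielsen & Halgreen 1977), and so defines a subordinator $G$. For $|b|<a$, the generalised hyperbolic (GH) process is $bG_t+B(G_t)$, where $B$ is an independent Brownian motion and $\kappa^2=a^2-b^2$. The hyperbolic process is the case $\lambda=1$.

In terms of the modified Bessel function $K_\lambda$, both exponents have the form
$$\psi(x)=\ln\big(z^{-\lambda}K_\lambda(z)\big)+\text{const},\qquad z=\sqrt{\rho(x)}.\tag{5}$$
Here $\rho(x)=\delta^2(\kappa^2-2x)$ for GIG noise, $\rho(x)=\delta^2(a^2-(b+x)^2)$ for GH noise, and $J=\{\rho>0\}$.

We begin with a construction. Call a circuit *positive* if its sources are scalar subordinators and its settings range over the nonnegative orthant. Let $\mathcal B$ be the class of functions $\phi$ on $(0,\infty)$ for which there is a positive circuit whose output at some setting $v(z)$, continuous in $z$, satisfies
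$$-\ln\mathbb E[e^{-sU_{v(z)}(1)}]=\phi(z+s)-\phi(z),\qquad z>0,\ s\ge0.$$

**Proposition 9.** *Let $\theta$ be a real monic polynomial of degree $n$ whose zeros all have negative real part. Then $\ln\big(z^{2n}/\theta(z)\big)\in\mathcal B$.*

**Proof.** The class $\mathcal B$ contains the constants and the function $z$. It is closed under addition and under shifts $z\mapsto z+c$ with $c\ge0$. Subordination gives two further rules.

- If $\phi\in\mathcal B$, then $-e^{-\phi}\in\mathcal B$. One uses a Poisson clock of rate $e^{-\phi(z)}$.
- If $\phi\in\mathcal B$ and $\phi>0$, then $\ln\phi\in\mathcal B$. One uses a gamma clock with exponent $-\ln(1-\alpha)$ and gain $1/\phi(z)$.

Let $\mathcal C$ consist of the finite sums of functions $e^{-\phi}$ with $\phi\in\mathcal B$. This class is closed under sums and products. It contains the nonnegative constants, and $1/(z+c)$ for $c\ge0$. If $C\in\mathcal C$ and $C<1$ on $(0,\infty)$, the two rules give
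$$\ln(1-C)\in\mathcal B,\qquad(1-C)^{-1}\in\mathcal C.\tag{6}$$

*Phase-type laws.* A law is of phase type if it is the law of the absorption time of a finite continuous-time Markov chain. Its Laplace transform lies in $\mathcal C$, by the usual elimination of states (cf. Maier & O'Cinneide 1992). Indeed, let $C_{ij}^k$ be the transform of the time from entering state $i$ to next entering state $j$, restricted to paths whose intermediate states lie in $\{1,\dots,k\}$. Then $C_{ij}^0$ is a nonnegative multiple of some $1/(z+c)$, and
$$C_{ij}^k=C_{ij}^{k-1}+C_{ik}^{k-1}\,(1-C_{kk}^{k-1})^{-1}\,C_{kj}^{k-1}.$$
We use the theorem of O'Cinneide (1990): a probability law is of phase type if it has a continuous, strictly positive density on $(0,\infty)$ and a rational Laplace transform with a unique pole of maximal real part.

*Moving a pair of zeros.* Fix $p>0$ and put $\epsilon=p/12$. For complex $\zeta$ and $\eta$ with $\operatorname{Re}\zeta\ge p$ and $|\eta|\le\epsilon/3$, define $C$ by
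$$1-C(z)=\frac{z}{z+\epsilon}\Big(1+\frac{\eta}{z+\zeta}\Big)\Big(1+\frac{\bar\eta}{z+\bar\zeta}\Big).\tag{7}$$
In the variable $z+\epsilon$, the product of the last two factors is one plus the Laplace transform of a real continuous function $h$ satisfying
$$|h(y)|\le(2|\eta|+|\eta|^2y)\,e^{-py/2}.$$
Consequently $|h|\le(\frac23+\frac1{108})\epsilon<\frac34\epsilon$ and $\int_0^\infty|h|\le\frac19+\frac1{324}<\frac18$. Expanding (7), we find that $C$ is the Laplace transform of
$$e^{-\epsilon y}\Big(\epsilon-h(y)+\epsilon\int_0^yh(u)\,du\Big)\ \ge\ \tfrac18\,\epsilon\,e^{-\epsilon y}.$$
Also $C(0)=1$, and $-\epsilon$ is the unique pole of maximal real part. So $C$ is the transform of a phase-type law, and by (6) the logarithm of (7) belongs to $\mathcal B$.

Put $R_q(z)=z^4/((z+p)^2+q^2)$. For $0\le\tau\le\epsilon/5$, the number $\eta=\epsilon/4-i\tau$ satisfies $|\eta|<\epsilon/3$. The product of (7) over $\zeta=p+iq+j\eta$, $j=0,1,2,3$, telescopes to
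$$R_q(z)\big/R_{q-4\tau}(z+\epsilon).$$
Hence $\ln R_{q-4\tau}\in\mathcal B$ implies $\ln R_q\in\mathcal B$. Now $\ln z\in\mathcal B$, and $\ln(z/(z+p))\in\mathcal B$ by (6), so $\ln R_0\in\mathcal B$. Finitely many steps give $\ln R_q\in\mathcal B$ for any $q>0$.

Finally, $z^{2n}/\theta(z)$ is a product of factors $z^2/(z+p)$, one for each real zero $-p$, and factors $R_q$, one for each pair of zeros $-p\pm iq$. ∎

We can now combine this construction with the lower bounds.

**Proposition 10.** *Consider GIG or GH noise with $\delta>0$ and index $\lambda$.*

1. *If $\lambda\in\{-\frac12,\frac12,\frac32,\dots\}$, there is a finite model.*
2. *If $\lambda+\frac12$ is not an integer, every finite model carries only a sparse set of messages.*
3. *If $\lambda<-1$ in the GIG case, or $\lambda<-2$ in the GH case, no finite model carries a sequence of messages tending to a finite endpoint of $J$.*

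*Thus GIG noise has a finite model if and only if $\lambda+\frac12$ is a nonnegative integer. The same is true of GH noise with $\lambda\neq-\frac32$.*

**Proof.** (1) Put $\phi(z)=-\ln(z^{-\lambda}K_\lambda(z))$. For $\lambda=-\frac12$ we have $\phi(z)=z+\text{const}$. For $\lambda=n+\frac12$ with $n\ge0$ we have
$$\phi(z)=z+\ln z+\ln\big(z^{2n}/\theta_n(z)\big)+\text{const},$$
where $\theta_n$ is the reverse Bessel polynomial, which is monic of degree $n$ with positive coefficients. Its zeros have negative real part, since $K_\lambda$ has no zeros in $|\arg z|\le\pi/2$ (Watson 1944, §§3.71, 15.7). Hence $\phi\in\mathcal B$ by Proposition 9.

Let $S$ be the output of the corresponding positive circuit at $z=\delta\kappa$. Let $L$ be an independent inverse Gaussian source with $-\ln\mathbb E[e^{-sL(1)}]=\sqrt{1+2s}-1$. The process $G_t=\kappa^{-2}L(\delta\kappa S(t))$ then satisfies
$$-\ln\mathbb E[e^{-sG_1}]=\phi\big(\delta\sqrt{\kappa^2+2s}\big)-\phi(\delta\kappa).$$
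So one positive circuit produces the GIG process for every $\kappa>0$. Replacing $\kappa^2$ by $\kappa^2-2X$ gives GIG information. Taking $\kappa^2=a^2-(b+X)^2$ and forming $(b+X)G_t+B(G_t)$ gives GH information.

(2) Put $h=zK_\lambda'(z)/K_\lambda(z)$. Bessel's equation and (5) give
$$\frac{dh}{dx}=\frac{\rho'}{2\rho}\,(\rho+\lambda^2-h^2),\qquad\psi'=\frac{\rho'}{2\rho}\,(h-\lambda).$$
This is a system of the form (2), with $f=(x,h)$.

We check the classical fact that $x$ and $h$ are algebraically independent. If they were not, $h$ would be an algebraic function of $z$, with a convergent Puiseux expansion at infinity. Let $k(z)=(2z/\pi)^{1/2}e^zK_\lambda(z)$. Then $zk'/k=h+z+\frac12$, and $k(z)\to1$ as $z\to+\infty$. Termwise integration shows that the expansion of $zk'/k$ contains only negative powers, and hence that $k$ also has a convergent Puiseux expansion. It must coincide with Hankel's asymptotic series (Watson 1944, §7.23),
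$$k(z)\sim\sum_{j\ge0}a_jz^{-j},\qquad a_0=1,\quad a_{j+1}=\frac{4\lambda^2-(2j+1)^2}{8(j+1)}\,a_j.$$
But that series diverges for every $z$ when $\lambda+\frac12$ is not an integer.

Now suppose that a set which is not sparse is carried, and take $x$ from Proposition 3. For small $c>0$, consider the solution $w=K_\lambda-cI_{|\lambda|}$ of the same Bessel equation. Replacing $K_\lambda$ by $w$ perturbs the initial value of $h$ only slightly. Hence, up to a constant,
$$\Phi(\alpha)=\ln\big(z^{-\lambda}w(z)\big),\qquad z=\sqrt{\rho(x+\alpha)},$$
is a Lévy exponent near zero. The ratio $K_\lambda/I_{|\lambda|}$ decreases strictly from $\infty$ to $0$ on $(0,\infty)$. So $w$ has a unique positive zero $z_c$, it is positive on $(0,z_c)$, and $z_c\to\infty$ as $c\downarrow0$.

In the GIG case, $z$ increases to $z_c$ as $\alpha$ decreases from zero to a finite value. The function $\Phi$ is analytic along the way and tends to $-\infty$. This contradicts the convexity given by the continuation principle.

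In the GH case, choose $c$ so small that $z_c>\delta a$. Then $\Phi$ is analytic on the real interval $|b+x+\alpha|<a$, so by the continuation principle it is holomorphic in the strip over that interval. On the central line $b+x+\alpha=iu$ we have $z=\delta\sqrt{a^2+u^2}$, which reaches $z_c$ at a finite $u$. There $\Phi\to-\infty$, which is again a contradiction.

(3) In the GIG case, the Esscher transform at the endpoint has density (4) with $\kappa=0$. This law has a finite mean if $\lambda<-1$ and a finite variance if $\lambda<-2$. In the GH case, the transform at an endpoint is the law of $\pm aG_1+B(G_1)$, where $G_1$ has that density. Proposition 4 applies, with $p=1$ and $p=2$ respectively. ∎

We close with some remarks on what remains open. We have not decided whether GH noise of index $-\frac32$ has a finite model, although its GIG clock has none. For half-integer $\lambda\le-\frac32$, our arguments do not exclude models that carry only a compact interval of messages. Finally, the lower bounds refer to Definition 1 and do not restrict infinite series or rejection methods. Propositions 2 and 3, however, use only the conclusion of Proposition 1, and so remain valid for any larger set of operations that preserves it.
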